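# Exact Convergence Rates of the EM Algorithm for Overparameterized Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the number of mixture components is unknown, it is common to spread mass over a fine grid and let the EM algorithm remove what is redundant. We determine exactly how fast this happens. For a smooth kernel with a $p$-dimensional parameter, under a local identifiability condition, the loglikelihood deficit per observation after $t$ iterations is asymptotic to $c_*/t$, where $p/8\le c_*\le p/2$. The constant is given by a concave variational problem. It equals $p/2$ when the gradient function has nondegenerate maxima and $p/8$ when the model fits exactly. These two values do not depend on the kernel, the data, the number of components or the starting density. In both cases the EM iterate is asymptotically equal, in total variation, to the Penalized Dual estimator of Pilla, Bartolucci and Lindsay, with penalty parameter $t$ and $2t$ respectively. We also obtain the exact cost of the gradient stopping rule and the exact Kullback–Leibler loss of an EM algorithm stopped early.

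## 1 Introduction

The nonparametric maximum likelihood estimator (NPMLE) of a mixing distribution chooses its own number of components. A simple way to compute it is to fix many candidate support points and update their masses by the EM algorithm. Nearly all of these masses must tend to zero, and the algorithm is then very slow.

Pilla, Bartolucci and Lindsay (2006), henceforth PBL, proposed the Penalized Dual method to avoid this difficulty. Their case against the discrete EM algorithm was empirical. Its convergence appeared sublinear, and it left a cloud of small masses around each support point. Their Table 3 contains a further clue. On the finest grid, the number of EM iterations times the remaining loglikelihood deficit is $545$, for a sample of size $1096$. This article shows that one half per observation and per dimension is a general law. It also shows that the two methods compared by PBL trace out asymptotically the same path.

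### 1.1 Statistical Framework

Let $\Omega\subset\mathbb R^p$ be compact and convex with nonempty interior. For a kernel $f_\theta(y)$ and a probability measure $Q$ on $\Omega$, put $g_Q=\int f_\theta\,dQ(\theta)$. The data are described by a probability measure $P$, which may be the empirical distribution of a sample or a population law. Write $P\phi=\int\phi\,dP$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$.

Let $\widehat Q$ maximize the loglikelihood, and define
$$\Delta(Q)=P\log(g_{\widehat Q}/g_Q),\qquad D_Q(\theta)=P(f_\theta/g_Q).$$
For a sample of size $n$, $n\Delta(Q)$ is the loglikelihood deficit and $n(D_Q-1)$ is the gradient function. The maximizer satisfies $D_{\widehat Q}\le1$, with equality on its support (Lindsay, 1983). The EM algorithm is
$$dQ_{t+1}=D_{Q_t}\,dQ_t. \tag{1}$$
It never decreases the likelihood. The same recursion is the Richardson–Lucy method of deconvolution and Blahut's algorithm for the rate–distortion function.

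To describe the starting measure, fix a continuous positive density $q_0$ on $\Omega$. Let $\kappa:\Omega\to\Omega$ be measurable with $|\kappa\theta-\theta|\le\eta$, and let $Q_0$ be the image of $q_0$ under $\kappa$. A map onto a grid gives the discrete EM algorithm with *mesh* $\eta$; equal masses on a regular grid in a box are a special case. The identity map gives EM on the whole of $\Omega$, with $\eta=0$.

### 1.2 Main Results

The following results hold as $t\to\infty$ and $t\eta^2\to0$, under the assumptions of Section 2.

1. The limit of $t\Delta(Q_t)$ exists and lies in $[p/8,p/2]$. Theorem 3 identifies it, together with the limiting shape of the cloud around each support point. The maxima of the gradient function may be degenerate and need not be isolated.

2. For nondegenerate maxima the limit is $p/2$ and the clouds are normal with width $t^{-1/2}$. For an exact fit the limit is $p/8$ and the clouds are normal with width $t^{-1/4}$ (Corollary 4).

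3. On a sample of size $n$ from a finite mixture, EM stopped at $t=o(n)$ has Kullback–Leibler loss asymptotic to $p/(8t)$ (Theorem 5).

4. On a regular sample, the rule that stops when the gradient function is below $\tau$ takes asymptotically $np/(2\tau)$ iterations (Theorem 6).

5. In the two cases of item 2, the EM iterate is asymptotically a Penalized Dual estimator (Theorem 7).

Section 5 compares the theory with computations, and the Appendix contains all proofs.

### 1.3 Relevant Literature

On a fixed grid of $m$ points, convergence of (1) goes back to Csiszár and Tusnády (1984). From a uniform start, the deficit relative to the grid optimum is at most $(\log m)/t$; see Chu and Li (2026) for a recent account. Nakagawa et al. (2021) analyze convergence of order $1/t$ for the related capacity algorithm on a finite alphabet.

On a continuum, Chae, Martin and Walker (2018) study convergence of (1) to the NPMLE. Pouchol and Verdier (2020) show that cluster points are sparse, and treat a case in which the iterates are explicit. The closest work on rates is Chizat (2022). He obtains the bound $O(\log t/t)$ for entropic mirror descent on measures and shows that the power of $t$ cannot be improved. For EM, the results below remove the logarithm and give the limit itself, problem by problem.

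Slow EM recursions in weakly identified parametric mixtures are studied by Dwivedi et al. (2020). Our proof uses the classical principle that variational convergence of convex functions carries over to their gradient flows (Attouch, 1984). We prove the discrete version that we need directly.

## 2 The Local Structure of the Mixture Problem

### 2.1 Assumptions

Suppose that $\widehat Q=\sum_{j=1}^J\pi_j\delta_{\theta_j}$ with all $\pi_j>0$, and let $d(\theta)=\min_j|\theta-\theta_j|$. Put
$$k_\theta=f_\theta/g_{\widehat Q},\qquad k_j=k_{\theta_j},\qquad V=-\log D_{\widehat Q}.$$
Then $V\ge0$, $V(\theta_j)=0$, $Pk_j=1$ and $\sum_j\pi_jk_j=1$. Let $H_j$ be the Hessian of $V$ at $\theta_j$, and let $r_j$ be its rank.

**(A1)** The kernel is positive and infinitely differentiable in $\theta$ near $\Omega$. For every multi-index $\alpha$, the function $\sup_{\theta,\theta'\in\Omega}|\partial^\alpha f_\theta|/f_{\theta'}$ has finite moments of all orders under $P$.

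**(A2)** The $\theta_j$ are interior points. The functions $k_j$, together with the derivatives of $k_\theta$ at each $\theta_j$ along a basis of $\ker H_j$, are linearly independent in $L^2(P)$.

**(A3)** There is $\omega\in L^2(P)$ such that $\langle\omega,k_\theta-1\rangle\ge d(\theta)^2$ on $\Omega$.

Averaging over $\widehat Q$ shows that equality holds in (A3) at each $\theta_j$. The last two assumptions are identifiability conditions in the spirit of Chen (1995). They do not require any curvature of $V$.

*Definition (Regular problem).* The problem is *regular* if $V$ vanishes only at the $\theta_j$, every $H_j$ is positive definite, and the $k_j$ are linearly independent.

**Proposition 1.** *Assume (A1), and let $\widehat Q$ have $J$ support points, all interior. Then (A2) and (A3) hold in each of the following cases.*

*(i) The problem is regular.*

*(ii) The kernel is a one-parameter exponential family $f_\theta(y)=e^{\theta y-\psi(\theta)}$, and $P$ has at least $2J+1$ atoms.*

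*(iii) The kernel is $N_p(\theta,\Sigma)$ with $\Sigma$ fixed, and the support of $P$ has nonempty interior.*

The moment condition in (A1) is automatic for samples. It also holds for normal kernels with sub-Gaussian $P$. For the univariate normal kernel and continuous data, Polyanskiy and Sellke (2025) show that the conditions on $V$ in the definition hold almost surely when $n>(2J+2)^2$.

### 2.2 A Limiting Dual Problem

By the splitting lemma for degenerate critical points, there is a smooth chart $\chi_j$ with $\chi_j(0)=\theta_j$ such that
$$V(\chi_j(x,z))=\tfrac12|x|^2+\widetilde W_j(z),\qquad (x,z)\in\mathbb R^{r_j}\times\mathbb R^{p-r_j},$$
where $\widetilde W_j=O(|z|^3)$. Since $V\ge0$, we have $\widetilde W_j=W_j+O(|z|^5)$ for a quartic form $W_j\ge0$, possibly zero. For $u=(x,z)$, define
$$\chi_{j,t}(u)=\chi_j(t^{-1/2}x,\,t^{-1/4}z),\qquad E_j(u)=\tfrac12|x|^2+W_j(z),$$
$$\lambda_j=\frac{p+r_j}4,\qquad \bar r=\sum_j\pi_jr_j,\qquad\lambda=\frac{p+\bar r}4.$$
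The Jacobian of $\chi_{j,t}$ is of order $t^{-\lambda_j}$.

Put $K_\theta=e^{V(\theta)}k_\theta-1$, so that $PK_\theta=0$ and $\sum_j\pi_jK_{\theta_j}=0$. With derivatives taken at the origin of the chart $\chi_j$, let
$$L_j(u)=\partial_xK_j\,x+\tfrac12\partial_z^2K_j[z,z],\qquad Z_j(\xi)=\int_{\mathbb R^p}e^{-E_j(u)-\langle\xi,L_j(u)\rangle}\,du.$$
Consider the closed convex cone
$$\mathcal C=\{\xi\in L^2(P):\ \langle\xi,K_\theta\rangle\ge0\text{ whenever }V(\theta)=0,\ \ \langle\xi,\partial_zK_j\rangle=0\text{ for all }j\}.$$
Every $\xi\in\mathcal C$ satisfies $\langle\xi,K_{\theta_j}\rangle=0$. With $\beta_j=q_0(\theta_j)|\det\chi_j'(0)|$, define
$$\Phi(\xi)=\sum_j\pi_j\log\frac{\pi_j}{\beta_jZ_j(\xi)}\quad(\xi\in\mathcal C),\qquad\Phi(\xi)=-\infty\quad(\xi\notin\mathcal C).$$
When $\Phi(\xi)$ is finite, let $\nu_j^\xi$ be the probability measure with density proportional to $e^{-E_j-\langle\xi,L_j\rangle}$. Let $G_t^\xi$ be the law of $\kappa\chi_{j,t}(u)$ when $j\sim\pi$ and $u\sim\nu_j^\xi$. The vanishing mass that falls outside the charts may be placed anywhere.

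**Lemma 2.** *For $a>0$, the function $\Phi(\xi)-\|\xi\|^2/(2a)$ has a unique maximizer $v_a$, which does not depend on $q_0$. It satisfies $\langle v_a,k_j\rangle=0$ for all $j$, and*
$$\mathcal E_a:=\sum_j\pi_j\int E_j\,d\nu_j^{v_a}=\lambda-\frac{\|v_a\|^2}{2a}\ \ge\ \frac{\bar r}2. \tag{2}$$

## 3 Convergence Properties of the EM Algorithm

Assumptions (A1)–(A3) are in force from now on.

### 3.1 The Exact Rate

**Theorem 3.** *As $t\to\infty$ and $t\eta^2\to0$,*
$$t\,\Delta(Q_t)\to c_*:=\lambda-\frac{\|v_2\|^2}8,\qquad \|Q_t-G_t^{v_2}\|_{\rm TV}\to0.$$
*Moreover, $(p+3\bar r)/8\le c_*\le(p+\bar r)/4$.*

We say that the *fit is exact* if $V\equiv0$. This occurs when the $f_\theta$ are densities and $P$ has density $g_{\widehat Q}$. In that case $\Delta(Q)$ is the Kullback–Leibler loss of $g_Q$.

**Corollary 4.** *(a) The limit $c_*$ equals $p/2$ if and only if every $H_j$ is positive definite. In that case $Q_t$ is within $o(1)$ in total variation of*
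$$\sum_j\pi_j\,N_p\big(\theta_j,(tH_j)^{-1}\big)$$
*rounded by $\kappa$.*

*(b) If the fit is exact, then $c_*=p/8$. The same approximation holds with covariance matrices $t^{-1/2}\Sigma_j$, for fixed positive definite $\Sigma_j$.*

Part (a) has the form of the equipartition law of statistical physics. The iterate behaves like a Gibbs measure at temperature $1/t$, and each quadratic degree of freedom carries energy $1/(2t)$. In part (b) there is no potential $V$. The clouds are held together only by the accumulated misfit of earlier iterates.

### 3.2 Stopping Before Convergence

**Theorem 5.** *Run (1) with the empirical distribution of $n$ independent observations from $P$, and continue to compute $\Delta$ and $c_*$ from $P$. If $t\to\infty$, $t/n\to0$ and $t\eta^2\to0$, then the conclusions of Theorem 3 hold in probability.*

For a correctly specified finite mixture, the loss is therefore $\{1+o_P(1)\}p/(8t)$. The NPMLE of a finite normal or Poisson mixture attains the parametric rate (Zhang and Volgushev, 2026). On a fine grid, EM cannot attain that rate in $o(n)$ iterations.

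### 3.3 The Gradient Criterion

For a sample of size $n$, PBL stop when $\Psi(Q_t)=n\sup_{\theta\in\kappa(\Omega)}\{D_{Q_t}(\theta)-1\}$ is at most a tolerance $\tau$.

**Theorem 6.** *Let $P$ be the empirical distribution of a fixed sample, and let the problem be regular. Then $t\,\Psi(Q_t)\to np/2$ as $t\to\infty$ and $t\eta^2\to0$. As $\tau\to0$ and $\eta^2/\tau\to0$, the first $t$ with $\Psi(Q_t)\le\tau$ is asymptotic to $np/(2\tau)$.*

## 4 Relation Between EM and the Penalized Dual Method

Let the distinct observations $y_i$ have frequencies $n_i$. The Penalized Dual method maximizes
$$\sum_i\frac{n_i}n\log w_i-\frac1\gamma\sum_{\theta\in\text{grid}}\Big\{\sum_iw_if_\theta(y_i)\Big\}^\gamma$$
over positive vectors $w$. By the stationarity equations (PBL, Section 3.3 and Appendix A.2), its candidate estimator $Q_\gamma^\dagger$ solves
$$dQ_\gamma^\dagger\ \propto\ D_{Q_\gamma^\dagger}^{\,\gamma-1}\,dQ_0, \tag{3}$$
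with $Q_0$ uniform on the grid. The Penalized Dual estimator $Q_\gamma^\star$ is one EM step from $Q_\gamma^\dagger$ (PBL, Theorem 2). For general $P$ and $Q_0$ we take these two facts as the definition. Equation (3) has a solution by Schauder's theorem, and any solution may be used.

**Theorem 7.** *As $\gamma\to\infty$ and $\gamma\eta^2\to0$, $\|Q_\gamma^\star-G_\gamma^{v_1}\|_{\rm TV}\to0$. Consequently:*

*(a) if every $H_j$ is positive definite, then $\|Q_t-Q_t^\star\|_{\rm TV}\to0$;*

*(b) if the fit is exact, then $\|Q_t-Q_{2t}^\star\|_{\rm TV}\to0$.*

In these cases EM is, asymptotically, a Penalized Dual method that raises the penalty by one or two units per iteration. The algorithm of PBL treats $\gamma$ as a variable and is not tied to this schedule.

## 5 Applications

### 5.1 Mortality Data

PBL fit Poisson mixtures to $n=1096$ daily counts, with $\tau=0.005$. The regular case of our theory can be compared with their finest grid, which has spacing $0.01$.

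| | Theory | PBL, Table 3 |
|---|---|---|
| Iterations × loglikelihood deficit | $n/2=548$ | $113{,}081\times0.004823=545$ |
| Iterations needed to stop | $n/(2\tau)=109{,}600$ | $113{,}081$ |

No constant has been fitted. On their coarser grids the product falls to $443$, $22$ and $0.02$, so the restriction on the mesh matters. We have not verified the assumptions for these data, whose grid includes the boundary value zero, and the comparison is only an illustration.

### 5.2 A Normal Example

Both constants can be checked by hand on the unbounded space $\mathbb R^p$. Take the kernel $N_p(\theta,I)$, the law $P=N_p(0,s^2I)$ with $s\le1$, and a centered spherical normal start. Then $Q_t=N_p(0,a_tI)$, where
$$a_{t+1}=\frac{a_t}{1+a_t}+\frac{s^2a_t^2}{(1+a_t)^2},\qquad\Delta(Q_t)=\frac p2\Big\{\log(1+a_t)-\frac{s^2a_t}{1+a_t}\Big\}.$$
For $s<1$, $a_t\sim1/\{(1-s^2)t\}$ and $t\Delta\to p/2$. For $s=1$, $a_t\sim(2t)^{-1/2}$ and $t\Delta\to p/8$.

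## 6 Discussion

For a given dimension, the asymptotic cost of EM on a fine grid varies by at most a factor of four over all problems covered here. Well separated components and a better positive starting density may shorten the initial phase, but they cannot improve on this range.

The results are asymptotic and require finitely many interior support points. They do not describe the transitions at $t\eta^2\asymp1$ and $t\asymp n$. Theorem 7 concerns the Penalized Dual estimator and does not bound the number of Newton steps needed to compute it.

## Appendix: Technical Derivations

### A.1 Verification of the Assumptions

*Proof of Proposition 1.* (i) Here (A2) is immediate. Also $1-D_{\widehat Q}\ge c\,d^2$ for some $c>0$, so the constant function $\omega=-1/c$ satisfies (A3).

In the other cases it suffices for (A3) to find $\omega$ such that $\langle\omega,k_\theta\rangle$ vanishes at the $\theta_j$ and is at least $c\,d^2$. Averaging over $\widehat Q$ then gives $P\omega=0$.

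(ii) A nontrivial combination of $N$ distinct exponentials $e^{\theta y_i}$ has at most $N-1$ real zeros, counted with multiplicity. Taking $N=2J$ gives (A2). Taking $N=2J+1$, we can choose a nontrivial combination with a double zero at each $\theta_j$. It has no further zeros, even by multiplicity. A suitable multiple gives $\omega$, supported on these $2J+1$ atoms.

(iii) Let $T$ be a distribution supported in $\Omega$ such that $Tf_\cdot(y)=0$ for $P$-almost every $y$. By analyticity this holds for every $y$, and the Fourier transform gives $T=0$. This proves (A2). By the Hahn–Banach theorem it also shows that the functions $\theta\mapsto\langle\omega,k_\theta\rangle$ are dense in $C^2(\Omega)$. A dense subspace remains dense within any closed subspace of finite codimension. Hence $\prod_j|\theta-\theta_j|^2$ can be approximated in $C^2$ by such functions having zero value and gradient at every $\theta_j$. A close enough approximation is at least $c\,d^2$. ∎

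### A.2 The Limiting Dual Problem

Suppose that $Z_j(\xi)<\infty$, and put $B(z)=\langle\xi,L_j(0,z)\rangle$. We first show that
$$B\ge0\text{ on }\{W_j=0\},\qquad Z_j(b\xi)<\infty\text{ for all }b>0. \tag{A.1}$$
The polynomial $F=W_j+B$ is bounded below. Otherwise the semialgebraic function $R\mapsto\min_{|z|\le R}F$ would be at most $-R^\alpha$ for some $\alpha>0$ and all large $R$. The gradient of $F$ is $O(R^3)$ there. A ball of radius $R^{-3}$ would therefore contribute at least $cR^{-3p}e^{R^\alpha}$ to $\int e^{-F}$, which is impossible.

The first claim follows. By dilation, every combination of $W_j$ and $B$ with positive coefficients is also bounded below. For $0<s<\min(1,b)$, the identity
$$W_j+bB=F(\sqrt s\,z)+(1-s^2)W_j+(b-s)B$$
then gives the second claim.

Next,
$$\langle\omega,K_\theta\rangle=\langle\omega,k_\theta-1\rangle+(e^{V(\theta)}-1)\langle\omega,k_\theta\rangle.$$
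The last term has zero gradient at $\theta_j$ and is $O(|z|^4)$ on $\{x=0\}$. Thus (A3) gives
$$\omega\in\mathcal C,\qquad\langle\omega,L_j(u)\rangle\ge c|z|^2,\qquad\langle\omega,K_\theta\rangle\ge d(\theta)^2\text{ on }\{V=0\}. \tag{A.2}$$

*Proof of Lemma 2.* The function $\Phi$ is concave by Hölder's inequality and upper semicontinuous by Fatou's lemma. It is finite at $\omega$, and it is at most $C(1+\|\xi\|)$. Hence $v=v_a$ exists and is unique. The density $q_0$ changes $\Phi$ only by a constant.

Since $PK_\theta=0$, adding a constant function to $\xi$ leaves $\Phi$ unchanged. Thus $Pv=0$ and $\langle v,k_j\rangle=\langle v,K_{\theta_j}\rangle=0$.

The substitution $(x,z)\mapsto(x/s,z/\sqrt s)$ gives
$$\int e^{-s^2E_j-s\langle bv,L_j\rangle}\,du=s^{-2\lambda_j}Z_j(bv).$$
By (A.1) this is finite for all $s,b>0$, so we may differentiate under the integral. Differentiating in $s$ at $s=b=1$ gives
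$$2\int E_j\,d\nu_j^v+\int\langle v,L_j\rangle\,d\nu_j^v=2\lambda_j.$$
Optimality of $v$ along the ray $bv$ gives $\sum_j\pi_j\int\langle v,L_j\rangle\,d\nu_j^v=\|v\|^2/a$. These two identities prove the equality in (2). The inequality holds because $x$ is normal with identity covariance under $\nu_j^v$. ∎

### A.3 Expansion of One EM Step

To treat Theorems 3 and 5 together, let the algorithm be run with a law $P'$, which is either $P$ or an empirical distribution. Put $D'_Q(\theta)=P'(f_\theta/g_Q)$ and
$$\sigma=\sup_Q\|D'_Q-D_Q\|_{C^2(\Omega)}.$$
Limits are taken as $t\to\infty$ and $t(\eta^2+\sigma^2)\to0$. Bounds are uniform in $\kappa$ and $P'$ when $t(\eta^2+\sigma^2)$ is small. This smallness is inherited by all earlier times.

For a probability measure $Q$ on $\Omega$, define
$$e=\frac{g_Q}{g_{\widehat Q}}-1,\qquad\rho=\frac e{1+e},\qquad A=-Pe=\int(1-D_{\widehat Q})\,dQ,$$
$$\Gamma=\sum_j\pi_j\log D_Q(\theta_j),\qquad N(e)=\|e\|^2-\frac12\sum_j\pi_j\langle k_j,e\rangle^2.$$
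Let $\Gamma'$ be defined from $D'_Q$ in the same way, and let $\Delta'=-P'\log(1+e)$. The Cauchy–Schwarz inequality gives $\langle k_j,\phi\rangle^2\le P(k_j\phi^2)$, so $N(\phi)\ge\|\phi\|^2/2$ for every $\phi\in L^2(P)$.

**Lemma 8.** *The following hold uniformly in $Q$, with $\Delta=\Delta(Q)$.*

*(a) For every $\phi\in C^2(\Omega)$, $|\int\phi\,d(Q-\widehat Q)|\le C\|\phi\|_{C^2}\sqrt\Delta$. In particular, $\|e\|\le C\sqrt\Delta$.*

*(b) Both $\rho$ and $\int K_\theta\,dQ$ equal $e+O(\Delta)$ in norm. Also $\Gamma\ge\Delta$, and*
$$\Delta=A+\tfrac12\|e\|^2+O(\Delta^{3/2}),\qquad\Gamma=A+N(e)+O(\Delta^{3/2}).$$

*(c) $\log D'_Q=-V-P\rho-\langle\rho,K\rangle-R^Q$, where $\|R^Q\|_{C^2}\le C(\Delta+\sigma)$.*

*(d) $\Delta'=\Delta+O(\sigma\sqrt\Delta)$ and $\Gamma'=\Gamma+O(\sigma\sqrt\Delta+\sigma^2)$.*

*Proof.* By (A1) there is a function $M(y)\ge1$, with all moments finite, that bounds $1+e$, $(1+e)^{-1}$ and $\|k_\cdot(y)\|_{C^2}$.

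(a) Let $\delta$ be the supremum of $\int\phi\,d(Q-\widehat Q)$ over $\|\phi\|_{C^2}\le1$. Partition $\Omega$ into cells $\Omega_j$ according to the nearest support point, and put
$$m_j=Q(\Omega_j)-\pi_j,\qquad\mu_j=\int_{\Omega_j}(\theta-\theta_j)\,dQ,\qquad S=\int d^2\,dQ.$$
Taylor's formula gives
$$\delta\le C\Big\{S+\sum_j(|m_j|+|\mu_j|)\Big\},\qquad e=\sum_j(m_jk_j+\nabla k_j\cdot\mu_j)+O(S).$$
By (A3), $S\le\langle\omega,e\rangle\le C\|e\|$.

In the chart, $|x|\le\sqrt{2V}$. Hence on $\Omega_j$ the component of $\theta-\theta_j$ orthogonal to $\ker H_j$ is $O(\sqrt V+d^2)$. The corresponding component of $\mu_j$ is $O(\sqrt A+S)$. Assumption (A2) controls the remaining components and the $m_j$. Therefore $\delta\le C(\|e\|+\sqrt A)$.

Since $|e|\le\delta M$,
$$\Delta-A=P\{e-\log(1+e)\}\ge P\frac{e^2}{2M^2}\ge\frac{\|e\|^4}{2P(e^2M^2)}\ge\frac{c\|e\|^4}{\delta^2}.$$
Considering the cases $\|e\|\ge\sqrt A$ and $\|e\|<\sqrt A$ separately gives $\delta^2\le C\Delta$.

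(b) We now have $|e|\le C\sqrt\Delta\,M$ pointwise. The expansions follow from Taylor's formula and the identities
$$\rho=e-\frac{e^2}{1+e},\qquad D_Q(\theta_j)=1-\langle k_j,\rho\rangle,\qquad\int K_\theta\,dQ=e+\int(\exp V-1)k_\theta\,dQ.$$
Jensen's inequality gives $\log D_Q(\theta_j)\ge-P\{k_j\log(1+e)\}$. Averaging over $j$ gives $\Gamma\ge\Delta$.

(c) We have $D_Q=D_{\widehat Q}\{1-\langle\rho,1+K\rangle\}$. The inner product is $O(\sqrt\Delta)$ in $C^2$, and $D_Q\ge P(1/M)>0$. Expand the logarithm. Passing to $D'_Q$ adds $O(\sigma)$ in $C^2$.

(d) With $Q^s=\widehat Q+s(Q-\widehat Q)$,
$$\Delta'-\Delta=-\int_0^1\!\!\int(D'_{Q^s}-D_{Q^s})\,d(Q-\widehat Q)\,ds,$$
and (a) applies. Since $D_Q(\theta_j)=1+O(\sqrt\Delta)$,
$$\Gamma'-\Gamma=\int(D'_Q-D_Q)\,d\widehat Q+O(\sigma\sqrt\Delta+\sigma^2).$$
The integrand has integral zero under $Q$, so (a) applies again. ∎

### A.4 A Laplace Approximation

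Let $R_t$ be functions with $\|R_t\|_{C^2}=o(\sqrt t)$. For $\xi\in L^2(P)$, put
$$I_t(\xi)=\int_\Omega\exp\big[-\{tV+\sqrt t\langle\xi,K\rangle+R_t\}(\kappa\theta)\big]\,q_0(\theta)\,d\theta,$$
$$\Phi_t(\xi)=-\log I_t(\xi)-\lambda\log t-\sum_j\pi_jR_t(\theta_j).$$
Let $q_{t,\xi}$ be the normalized integrand. The function $\Phi_t$ is concave, with gradient $\sqrt t\int K_{\kappa\theta}\,q_{t,\xi}(\theta)\,d\theta$.

**Lemma 9.** *Along any sequence with $t\to\infty$ and $t\eta^2\to0$, the following hold.*

*(a) Eventually $\Phi_t(\xi)\le C(1+\|\xi\|)$ for all $\xi$.*

*(b) If $\xi_t\to\xi$ weakly, then $\limsup\Phi_t(\xi_t)\le\Phi(\xi)$. If also $\Phi_t(\xi_t)\to\Phi(\xi)>-\infty$, then $q_{t,\xi_t}$ is within $o(1)$ in total variation of the law of $\chi_{j,t}(u)$, where $j\sim\pi$ and $u\sim\nu_j^\xi$.*

*(c) For every $\xi$ there are $\xi_t\to\xi$ in norm with $\liminf\Phi_t(\xi_t)\ge\Phi(\xi)$.*

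Because the sequence is arbitrary, these statements may be used uniformly in the sense of A.3.

*Proof of (a) and (b).* Let $\alpha_j$ be bounded, compactly supported densities on $\mathbb R^p$ that are even in $z$. Let $q^\circ$ be the density of $\chi_{j,t}(u)$ when $j\sim\pi$ and $u\sim\alpha_j$.

Locally uniformly in $u$, $tV(\kappa\chi_{j,t}(u))\to E_j(u)$ and
$$\sqrt t\,(K_{\kappa\chi_{j,t}(u)}-K_{\theta_j})=t^{1/4}\partial_zK_j\,z+L_j(u)+o(1).$$
The term linear in $z$ integrates to zero. For the same reason, $\int R_t(\kappa\theta)q^\circ\,d\theta=\sum_j\pi_jR_t(\theta_j)+o(1)$. Writing out the Kullback–Leibler divergence therefore gives
$$\Phi_t(\xi)+{\rm KL}(q^\circ\|q_{t,\xi})=\sum_j\pi_j\int\Big\{E_j+\langle\xi,L_j\rangle+\log\frac{\pi_j\alpha_j}{\beta_j}\Big\}\alpha_j\,du+o(1)(1+\|\xi\|). \tag{A.3}$$
This proves (a).

For (b), first let $\xi\in\mathcal C$. Take $\alpha_j$ proportional to $e^{-E_j-\langle\xi,L_j\rangle}$ on a centered ball, and apply (A.3) at $\xi_t$. The right side tends to the formula for $\Phi(\xi)$ with each $Z_j$ restricted to that ball. Letting the radius grow proves the upper bound. If $\Phi_t(\xi_t)\to\Phi(\xi)>-\infty$, the limiting divergence tends to zero with the growing radius. Pinsker's inequality then proves the second statement.

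There are two ways in which $\xi$ can fail to lie in $\mathcal C$. Suppose that $V(\theta^*)=0$ and $\langle\xi,K_{\theta^*}\rangle<0$. Within distance $1/t$ of $\theta^*$ we have $tV(\kappa\theta)\le C(1+t\eta)=o(\sqrt t)$. Integrating over this set gives $\Phi_t(\xi_t)\le-c\sqrt t$.

Suppose instead that $\langle\xi,\partial_zK_j\,z_0\rangle<0$ for some $j$ and $z_0$. Translating $\alpha_j$ by $(0,z_0)$ adds a term at most $-ct^{1/4}$ to the right side of (A.3). In both cases $\Phi_t(\xi_t)\to-\infty$.

*Proof of (c).* We may assume that $\Phi(\xi)$ is finite. By (A.2), $\xi'=\xi+\varepsilon\omega$ satisfies $\Phi(\xi')\ge\Phi(\xi)$. By a diagonal argument it suffices to treat $\xi'$ for fixed $\varepsilon>0$. Put $\phi(\theta)=\langle\xi',K_\theta\rangle$.

By (A.1) and (A.2), the quadratic part of $\phi(\chi_j(0,z))$ is positive at every nonzero $z$ with $W_j(z)=0$. Compactness of the unit sphere gives constants $C_1,c>0$ such that, for small $z\ne0$,
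$$\phi(\chi_j(0,z))+C_1\widetilde W_j(z)/|z|^2\ge c|z|^2.$$
Hence $t\widetilde W_j(z)+\sqrt t\,\phi(\chi_j(0,z))\ge c\sqrt t\,|z|^2$ when $\sqrt t\,|z|^2\ge C_1$. Otherwise the left side is bounded below by a constant. Changing $x$ changes $\phi$ by $O(|x|)$. In scaled coordinates we obtain
$$(tV+\sqrt t\,\phi)(\chi_{j,t}(u))\ge c|u|^2-C \tag{A.4}$$
on a fixed neighborhood of $\theta_j$. Outside these neighborhoods, $\phi$ is positive wherever $V$ vanishes. By compactness, $tV+\sqrt t\,\phi\ge c\sqrt t$ there for large $t$.

It remains to balance the masses of the $J$ neighborhoods. Put
$$b_j=\log\frac{\beta_jZ_j(\xi')}{\pi_j}-\lambda_j\log t-R_t(\theta_j),\qquad\bar b=\sum_j\pi_jb_j.$$
The $z$-directions span $\ker H_j$, and $\partial_zK_j=\partial_zk_j$. By (A2) there is $\zeta_t$ with $\|\zeta_t\|=o(\sqrt t)$ such that
$$\langle\zeta_t,k_j\rangle=b_j,\qquad\langle\zeta_t,\partial_zk_j\rangle=-\partial_zR_t(\theta_j).$$
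Take $\xi_t=\xi'+\zeta_t/\sqrt t$. The function $R_t+\langle\zeta_t,K\rangle$ has $C^2$ norm $o(\sqrt t)$ and zero $z$-gradient at $\theta_j$. Its value at $\chi_{j,t}(u)$ is therefore
$$R_t(\theta_j)+b_j-\bar b+o(1)(|x|+|z|^2).$$
Rounding by $\kappa$ moves $u$ by $o(1)$. By (A.4) and dominated convergence, the $j$th neighborhood contributes $\{\pi_j+o(1)\}e^{\bar b}$ to $I_t(\xi_t)$. The rest of $\Omega$ is negligible, because $\bar b=o(\sqrt t)$. Hence $\Phi_t(\xi_t)\to\Phi(\xi')$. ∎

### A.5 Proofs

*Proof of Theorem 3.* We allow $\sigma>0$, as in A.3. A subscript $t$ on a quantity from A.3 means evaluation at $Q_t$. The sequence $\Delta'_t$ is nonincreasing, so Lemma 8 gives
$$\Gamma'_t\ge\tfrac12\Delta_t-C\sigma^2,\qquad\Delta_t\le4\Delta_s+C\sigma^2\quad(s\le t). \tag{A.5}$$

*Step 1: A preliminary bound.* Put $\Lambda_t=\sum_{s<t}\log D'_{Q_s}$. Then $Q_t$ is the image under $\kappa$ of the probability density $q_t(\theta)=q_0(\theta)\exp\Lambda_t(\kappa\theta)$. The Hessian of $\Lambda_t$ is $O(t)$.

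Consider a ball of radius $t^{-1/2}$ centered at distance $2t^{-1/2}$ from $\theta_j$, in the direction of $\nabla\Lambda_t(\theta_j)$. Any direction will do if this gradient vanishes. Since $\eta\le t^{-1/2}$, Taylor's formula gives $\Lambda_t(\kappa\theta)\ge\Lambda_t(\theta_j)-C$ on the ball. Its mass is at most one, so
$$\sum_{s<t}\Gamma'_s=\sum_j\pi_j\Lambda_t(\theta_j)\le\frac p2\log t+C. \tag{A.6}$$
By (A.5), $\sum_{s<t}\Delta_s=O(\log t)$ and $\Delta_t=O(\log t/t)$.

Define
$$h_t=\sum_{s<t}\rho_s,\qquad\xi_t=h_t/\sqrt t,\qquad R_t=\sum_{s<t}R^{Q_s}.$$
Then $\|\xi_t\|^2\le\sum_{s<t}\|\rho_s\|^2=O(\log t)$ and $\|R_t\|_{C^2}=O(\log t+t\sigma)=o(\sqrt t)$. Thus Lemma 9 applies. Lemma 8(c) gives the exact relations
$$q_t=q_{t,\xi_t},\qquad\Phi_t(\xi_t)=\sum_{s<t}\Gamma'_s-\lambda\log t. \tag{A.7}$$
By Lemma 8(b), $\nabla\Phi_t(\xi_t)=\sqrt t\,\rho_t+O(\sqrt t\,\Delta_t)$. Concavity now gives, uniformly for bounded $\xi$,
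$$\langle\sqrt t\,\rho_t,\ \xi_t-\xi\rangle\le\Phi_t(\xi_t)-\Phi_t(\xi)+o(1). \tag{A.8}$$

*Step 2: Removing the logarithm.* Let $B_T=1+\max_{t\le T}t\Delta_t$. For $t\le T$, both $\sqrt t\,\|\rho_t\|$ and $\|\xi_t\|$ are at most $CB_T^{1/2}$.

By Lemma 9(c) applied at $\omega$, there are bounded $\xi_t^\circ$ with $\Phi_t(\xi_t^\circ)\ge-C$. Bounded values of $t$ affect only the constants. Using $\xi_t^\circ$ in (A.8), together with Lemma 9(a), gives $\langle\sqrt t\,\rho_t,\xi_t\rangle\le CB_T^{1/2}$. Therefore
$$\|h_{t+1}\|^2-\|h_t\|^2=2\langle\sqrt t\,\rho_t,\xi_t\rangle+\|\rho_t\|^2\le CB_T^{1/2}.$$
Summing improves the bound to $\|\xi_t\|\le CB_T^{1/4}$.

Lemma 9(a) and (A.8) now give $|\Phi_t(\xi_t)|\le CB_T^{3/4}$. By (A.5) and (A.7),
$$t\Delta_t\le C+C\sum_{t/2\le s<t}\Gamma'_s\le CB_T^{3/4}.$$
Thus $B_T\le CB_T^{3/4}$. It follows that $t\Delta_t$, $\sqrt t\,\rho_t$ and $\xi_t$ are bounded.

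*Step 3: Convergence of the accumulated residual.* Write $v=v_2$. Weak compactness, Lemma 9(b) and weak lower semicontinuity of the norm give
$$\Phi_t(\xi_t)-\tfrac14\|\xi_t\|^2\le\Phi(v)-\tfrac14\|v\|^2+o(1).$$
Apply (A.8) at the approximations to $v$ supplied by Lemma 9(c). Since $\sqrt t\,\rho_t$ is bounded,
$$\langle\sqrt t\,\rho_t,\xi_t-v\rangle\le\Phi_t(\xi_t)-\Phi(v)+o(1)\le\tfrac14(\|\xi_t\|^2-\|v\|^2)+o(1). \tag{A.9}$$
Put $\delta_t=\|\xi_t-v\|^2$, so that $t\delta_t=\|h_t-\sqrt t\,v\|^2$. Then
$$(t+1)\delta_{t+1}-t\delta_t=2\langle\sqrt t\,\rho_t-v/2,\ \xi_t-v\rangle+o(1)\le\tfrac12\delta_t+o(1).$$
Summing and dividing by $t$ gives $\limsup\delta_t\le\frac12\limsup\delta_t$. Hence $\xi_t\to v$, and (A.9) gives $\Phi_t(\xi_t)\to\Phi(v)$.

Lemma 9(b) now proves the total variation statement. Restricting the integral that defines $A_t$ to bounded sets of scaled coordinates, and then enlarging these sets, also gives
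$$\liminf tA_t\ge\mathcal E_2. \tag{A.10}$$

*Step 4: The constant.* Fix $b>1$ and let $t'/t\to b$. In this step, unmarked sums run over $t\le s<t'$. By Step 2 and Lemma 8(d), $\Gamma'_s-\Gamma_s$ and $\Delta'_s-\Delta_s$ are $o(1/s)$. Hence (A.7) and Lemma 8(b) give
$$\sum\{A_s+N(e_s)\}\to\lambda\log b.$$
Write $e_s=v/(2\sqrt s)+\varepsilon_s$. Since $\langle v,k_j\rangle=0$,
$$N(e_s)=\frac{\|v\|^2}{4s}+\frac{\langle v,\varepsilon_s\rangle}{\sqrt s}+N(\varepsilon_s).$$
The partial sums satisfy $\sum_{1\le s<t}\varepsilon_s=h_t-\sqrt t\,v+O(\log t)=o(\sqrt t)$. By summation by parts, the middle terms add up to $o(1)$. Using (2), we obtain
$$\sum A_s+\sum N(\varepsilon_s)\to\mathcal E_2\log b.$$
Together with (A.10) and $N(\varepsilon)\ge\|\varepsilon\|^2/2$, this forces $\sum\|\varepsilon_s\|^2\to0$ and $\sum A_s\to\mathcal E_2\log b$. Therefore
$$\sum\Delta'_s\to\Big(\mathcal E_2+\frac{\|v\|^2}8\Big)\log b=c_*\log b.$$
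By monotonicity, this sum lies between $(t'-t)\Delta'_{t'}$ and $(t'-t)\Delta'_t$. Letting $b\downarrow1$ gives $t\Delta'_t\to c_*$, and so $t\Delta_t\to c_*$.

Finally, (2) gives $c_*=(\lambda+\mathcal E_2)/2$ and $\bar r/2\le\mathcal E_2\le\lambda$. These are the stated bounds. ∎

*Proof of Corollary 4.* If $\bar r<p$, the upper bound on $c_*$ is less than $p/2$. If $\bar r=p$, then (2) forces $v_a=0$ for every $a$. Hence $c_*=p/2$ and $\nu_j^{0}$ is standard normal. Scheffé's lemma allows the chart to be replaced by its linear part.

If $V\equiv0$, then $r_j=0$ and $E_j=0$, so $c_*=\lambda/2=p/8$. The density of $\nu_j^{v_2}$ is an integrable exponential of a quadratic form. It is therefore centered and normal. ∎

*Proof of Theorem 5.* By the proof of Theorem 3, it suffices to show that $\sigma=O_P(n^{-1/2})$. Partition $\Omega$ into $O(s^{-p})$ cells of diameter $s$. Suppose that the moments of order less than $p$ of two mixing measures agree to within $s^{2p}$ on every cell. By Taylor's formula, their functions $g_Q/g_{\widehat Q}$ differ by at most $Cs^p$ times an envelope from (A1).

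It follows that the class $\{\partial^\alpha f_\theta/g_Q:|\alpha|\le2\}$, indexed by $\theta$ and $Q$, has $L^2(P)$ bracketing entropy $O(\varepsilon^{-1}\log\varepsilon^{-1})$. A class with a finite bracketing entropy integral is Donsker (van der Vaart, 1998, Theorem 19.5). This gives the bound on $\sigma$. ∎

*Proof of Theorem 6.* Here $L^2(P)$ is finite-dimensional. Theorem 3, (A.10) and Lemma 8(b) give $tA_t\to p/2$ and $\|e_t\|+\|\rho_t\|=o(t^{-1/2})$. Regularity gives $\int d^2\,dQ_t=O(1/t)$. Linear independence then gives $Q_t(\Omega_j)=\pi_j+O(t^{-1/2})$.

Put $U=1-D_{\widehat Q}$ and $b_j(t)=D_{Q_t}(\theta_j)-1=-\langle k_j,\rho_t\rangle$. The normal clouds account for the whole limit of $tA_t$, so
$$t\int k_\theta U\,dQ_t\to\frac p2\sum_l\pi_lk_l.$$
Since $D_{Q_t}-1=-U-\langle k_\theta,\rho_t\rangle$,
$$e_{t+1}-e_t=\int k_\theta(D_{Q_t}-1)\,dQ_t=\sum_l\pi_lk_l\Big\{b_l(t)-\frac p{2t}\Big\}+o(1/t).$$
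Also $\rho_t-e_t=o(1/t)$. The vector $\tilde b(t)$ with entries $b_j(t)-p/(2t)$ thus satisfies
$$\tilde b(t+1)=(I-\mathbf M)\tilde b(t)+o(1/t),\qquad\mathbf M_{jl}=\langle k_j,k_l\rangle\pi_l.$$
The matrix $\mathbf M$ is stochastic. It is self-adjoint and positive definite in the $\pi$-weighted inner product. Hence $I-\mathbf M$ is a strict contraction, and $tb_j(t)\to p/2$.

On $\Omega_j$,
$$D_{Q_t}-1\le b_j(t)-c\,d^2+C\|\rho_t\|\,d\le b_j(t)+o(1/t).$$
At the point $\kappa\theta_j$ the left side equals $b_j(t)+o(1/t)$. This proves $t\Psi(Q_t)\to np/2$.

It remains to exclude stopping at a bounded time. Fix a large $t_0$. For $t\le t_0$ and small $\eta$, we have $\Gamma_t\ge\Delta_{t_0}\ge p/(4t_0)$. Thus $\Psi(Q_t)/n\ge p/(4t_0)-O(\eta)$, which exceeds $\tau/n$ in the limit. ∎

*Proof of Theorem 7.* Put $t=\gamma-1$, $Q=Q_\gamma^\dagger$ and $Y=\int D_Q^t\,dQ_0$. Since $\int D_Q\,dQ=1$, equation (3) gives $\int D_Q^{t+1}\,dQ_0=Y$. Jensen's inequality then gives $Y\le1$. The argument for (A.6), applied to $t\log D_Q$, yields $t\Delta(Q)=O(\log t)$.

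Take $R_t=tR^Q$ and $\xi_t=\sqrt t\,\rho$. Then $Q$ is the image of $q_{t,\xi_t}$ under $\kappa$, and (A.8) becomes
$$\langle\xi_t,\xi_t-\xi\rangle\le\Phi_t(\xi_t)-\Phi_t(\xi)+o(1).$$
The choice $\xi=\xi_t^\circ$ shows that $\xi_t$ is bounded. Arguing as for (A.9), now with $a=1$, we get
$$\langle\xi_t,\xi_t-v_1\rangle\le\Phi_t(\xi_t)-\Phi(v_1)+o(1)\le\tfrac12(\|\xi_t\|^2-\|v_1\|^2)+o(1).$$
Hence $\xi_t\to v_1$ and $\Phi_t(\xi_t)\to\Phi(v_1)$. Lemma 9(b) gives $\|Q-G_t^{v_1}\|_{\rm TV}\to0$.

The final EM step moves $Q$ by at most $\int|D_Q-1|\,dQ\le A+C\|\rho\|\to0$. Replacing $t$ by $\gamma$ changes the scaling by a factor that tends to one. This proves the first statement.

In case (a), $v_1=v_2=0$. In case (b), $\Phi(b\xi)=\Phi(\xi)+(p/2)\log b$, so $v_2=\sqrt2\,v_1$. Since $L_j$ is then quadratic, $G_{2t}^{v_1}=G_t^{v_2}$. Theorem 3 completes the proof. ∎
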